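\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nn}{\mathfrak n}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dto}{\stackrel{d}{\to}}

\begin{document}

\title[Uniform asymptotics of MLE for operator stable laws]
{Uniform asymptotics of maximum likelihood estimation for operator stable laws with smooth L\'evy density}
\author{Claude}
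\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the asymptotics of maximum likelihood estimation in smooth, identifiable, affine invariant parametric families of operator stable laws with a positive smooth L\'evy density and no Gaussian part. The exponent matrix is unknown and need not be diagonalizable. Location and scatter are unrestricted, while the shape ranges over a compact set with the true shape in its interior. The estimator splits into two asymptotically independent parts. The first determines the tail indices, and is normal and efficient. The second is present exactly when two eigenvalues of the exponent have real parts more than $1/2$ apart. It converges to the maximizer of a Poisson likelihood on a nilpotent group, and this limit is not normal. The theorem holds along every convergent sequence of true parameters. Hence likelihood ratio statistics for regular affine invariant parameters, such as simple tail indices, are asymptotically $\chi^2$ uniformly on compact sets of shapes. The estimator computed from block sums is consistent on the whole generalized domain of attraction of the true law.
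\end{abstract}
\maketitle

\section{Introduction}
Operator stable laws are the full limit distributions of affinely normalized sums of iid random vectors \cite{sharpe,ms:book}. On the line they are the stable laws. In higher dimensions the index $\alpha$ is replaced by a matrix $E$, the exponent, and the reciprocals of the real parts of its eigenvalues are the tail indices. Different linear combinations of the coordinates may therefore have different tail indices, which is why these laws are used for portfolios \cite{ms:portfolio}. Their densities are not explicit, and in applications both the indices and the directions in which they act are unknown.

On the line, the asymptotics of the maximum likelihood estimator (MLE) go back to DuMouchel \cite{dumouchel}. Matsui \cite{matsui} removed the exceptional case $\alpha=1$, $\beta\ne0$. He worked with a continuous location-scale parameterization, bounded the tails of the scores, and obtained asymptotic normality on compact subsets of the interior of the parameter space. Related univariate results concern efficient approximations of the MLE \cite{matsui:sueishi} and high frequency observations \cite{brouste:masuda,kawamo:masuda}. For vectors, Nolan \cite{nolan} fits elliptically contoured laws with a single index. Meerschaert and Scheffler \cite{ms:moment} estimate several indices and their directions from the sample covariance matrix, with logarithmic rates for the indices. As far as we know, there is no limit theory for the MLE when the exponent is an unknown matrix.

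In this paper we give such a theory for smooth, identifiable, affine invariant families with a positive smooth L\'evy density and no Gaussian part. The shape is restricted to a compact set, and location and scatter are free. In contrast to the univariate case, the model can be irregular at interior points. Suppose that two eigenvalues have real parts $a>a'$. An observation of radius $r$, measured along the flow $r^E$, magnifies a tilt of the heavier direction towards the lighter one by about $r^{a-a'}$. Radii above $r$ have probability of order $1/r$. So for $a-a'>1/2$ the few largest observations determine the tilt. Our main result, Theorem \ref{thm:main}, shows that the local log likelihood is in the limit the sum of a Gaussian shift and an independent Poisson likelihood for these tilts, and that the MLE converges to its maximizer. The tail indices always belong to the Gaussian part. They are estimated as efficiently as if the irregular directions were known.

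For inference one needs more than a pointwise theorem, because the statistician does not know which regime holds. There are three kinds of exceptional parameters. An eigenvalue may equal $1$, which is the case settled in \cite{matsui} for $d=1$. Eigenvalues may collide, so that eigenvectors are discontinuous. Finally a difference $a-a'$ may equal $1/2$, where the rate changes. Our theorem holds along every convergent sequence of true parameters, and so passes through all three. It yields a Wilks theorem for regular affine invariant parameters which is uniform on compact sets of shapes (Corollary \ref{cor:wilks}).

The plan of bounding the tails of scores in a continuous parameterization is that of \cite{matsui}. We obtain the bounds directly from the characteristic function (ch.f.), a route suggested in a remark there. Tail estimates for densities of stable semigroups under non-isotropic dilations are known \cite{dziubanski,glowacki:hebisch}, but we also need derivatives with respect to (w.r.t.) the exponent. The treatment of the likelihood as a random field follows \cite{ih,vdv}, and Gaussian and Poisson limit experiments are studied in general in \cite{jms}. The closest precedent for a Poisson-type maximizer alongside normal estimators of the stable parameters is the work of Andrews, Calder and Davis \cite{acd} on autoregressions.

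Section \ref{sec:prelim} describes the model and the behavior of densities and scores. Consistency and the limit distribution are proved in Section \ref{sec:main}. Section \ref{sec:cons} treats efficiency, likelihood ratio statistics and block sums. Remaining questions are discussed in Section \ref{sec:disc}, and technical proofs are given in the Appendix.

\section{Preliminary results}\label{sec:prelim}
Fix a smooth compactly supported map $\chi:\R^d\to\R^d$ with $\chi(x)=x$ near $0$. Let $\Theta\subset\R^p$ be open, and let $P_\theta$, $\theta\in\Theta$, have ch.f. $e^{\psi_\theta}$, where
\begin{equation}\label{eq:lk}
\psi_\theta(t)=i\la b_\theta,t\ra+\int\big(e^{i\la t,x\ra}-1-i\la t,\chi(x)\ra\big)k_\theta(x)\,dx .
\end{equation}
We write $r^E=e^{(\log r)E}$ and assume the following throughout.
\begin{enumerate}
\item[(A1)] The vector $b_\theta$ and a $d\times d$ matrix $E_\theta$ are $C^\infty$ in $\theta$. The function $k_\theta(x)$ is positive and $C^\infty$ on $\Theta\times(\R^d\setminus\{0\})$. All eigenvalues of $E_\theta$ have real part greater than $1/2$, and
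\[
k_\theta(r^{E_\theta}x)=r^{-1-\tr E_\theta}k_\theta(x),\qquad r>0 .
\]
\item[(A2)] The map $\theta\mapsto(b_\theta,k_\theta)$ is injective. If the directional derivatives $\partial_vb_\theta$ and $\partial_vk_\theta(\cdot)$ vanish at some $\theta$, then $v=0$.
\item[(A3)] The group of invertible affine maps $g(x)=Ax+\mu$ acts smoothly on $\Theta$, in such a way that $P_{g\theta}$ is the image of $P_\theta$ under $g$ and $E_{g\theta}=AE_\theta A^{-1}$.
\end{enumerate}
By (A1), $P_\theta$ is operator stable with exponent $E_\theta$. The bound $1/2$ is necessary for $k_\theta$ to be a L\'evy density.

\begin{example}\label{ex}
Let $\theta=(b,\Sigma,\Omega,\beta)$, where $b,\beta\in\R^d$, the matrices $\Sigma$ and $\Omega-\Sigma/2$ are symmetric positive definite, and $\beta^\top\Sigma\beta<1$. Put $E=\Omega\Sigma^{-1}$. Each $x\neq0$ is uniquely $r^E\omega$ with $\omega^\top\Sigma^{-1}\omega=1$, and we set
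\[
k_\theta(x)=(\det\Sigma)^{-1/2}\,r^{-1-\tr E}\,(1+\beta^\top\omega).
\]
This family has a location, a scatter matrix, an index matrix and a skewness vector. Conditions (A1)--(A3) are checked in Appendix \ref{app:ex}. For $d=1$ it is, after a smooth change of coordinates, the interior of the four-parameter family of \cite{matsui}.
\end{example}

The letters $c,C,K$ denote positive constants that may change from line to line. We often use the following consequence of Cauchy's formula. If the eigenvalues of a matrix $M$ have real parts less than $a$, then $e^{vM}$ and its derivatives in $M$ are $O(e^{av})$ for $v\ge0$, locally uniformly in $M$. Define
\[
\tau_\theta(x)=k_\theta(x)^{-1/(1+\tr E_\theta)},\qquad\tau_\theta(0)=0,\qquad\la x\ra_\theta=\max\{1,\tau_\theta(x)\}.
\]
Then $\tau_\theta(r^{E_\theta}x)=r\tau_\theta(x)$ and $\int_{\tau_\theta>r}k_\theta\,dx=r^{-1}\int_{\tau_\theta>1}k_\theta\,dx$. Locally uniformly in $\theta$, the sets $\{\tau_\theta=1\}$ are compact and bounded away from $0$, and
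\begin{equation}\label{eq:tau}
c|x|^{1/K}\le\tau_\theta(x)\le C|x|^2,\qquad|x|\ge1 .
\end{equation}

\subsection{Local coordinates}
Fix $\theta_0\in\Theta$ and write $E_0,k_0,\tau_0$ for the objects at $\theta_0$. Let $a_1>\dots>a_m$ be the distinct real parts of the eigenvalues of $E_0$, and $\R^d=V_1\oplus\dots\oplus V_m$ the corresponding spectral decomposition. Let $\mathfrak p$ be the algebra of matrices that preserve each $V_1\oplus\dots\oplus V_j$. Let $\nn$ be the nilpotent algebra of matrices that map each $V_j$ into $\bigoplus_{i>j}V_i$. We split
\[
\nn=\nn_-\oplus\nn_c\oplus\nn_+,\qquad Y=Y_-+Y_c+Y_+,
\]
where the block $V_j\to V_i$ is assigned according as $a_j-a_i$ is less than, equal to, or greater than $1/2$. We call $\theta$ \emph{adapted} if $E_\theta$ preserves each $V_j$.

\begin{lemma}\label{lem:chart}
Near $\theta_0$, the set $\{\theta:E_\theta\in\mathfrak p\}$ is a submanifold. If $\eta\mapsto\vartheta(\eta)$ is any smooth parameterization of it with $\vartheta(0)=\theta_0$, then
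\[
(\eta,Y)\mapsto(\Id-Y)^{-1}\vartheta(\eta),\qquad Y\in\nn,
\]
is a smooth chart of $\Theta$ at $\theta_0$. Moreover there are matrices $A_\theta$, tending to $\Id$ as $\theta\to\theta_0$, such that $A_\theta^{-1}\theta$ is adapted.
\end{lemma}

\begin{proof}
Let $\pi_j(\theta)$ be the spectral projection of $E_\theta$ for the eigenvalues with real part near $a_j$. It is smooth in $\theta$. The matrix $A_\theta=\sum_j\pi_j(\theta)\pi_j(\theta_0)$ maps $V_j$ onto the range of $\pi_j(\theta)$, which gives the last claim. Block Gaussian elimination gives $A_\theta=(\Id-Y(\theta))^{-1}A'$ with $A'\in\mathfrak p$ and a smooth $Y(\theta)\in\nn$. This is the only $Y\in\nn$ for which $\Id-Y$ maps the range of $\pi_1(\theta)+\dots+\pi_j(\theta)$ onto $V_1\oplus\dots\oplus V_j$ for all $j$. Thus $E_\theta\in\mathfrak p$ if and only if $Y(\theta)=0$, and in that case $Y((\Id-Y)^{-1}\theta)=Y$ for small $Y$. So $Y(\cdot)$ is a submersion, and $\theta\mapsto((\Id-Y(\theta))\theta,Y(\theta))$ inverts the stated map.
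\end{proof}

We use the subscript $\eta$ for $\vartheta(\eta)$. Since $\det(\Id-Y)=1$, the density at $(\eta,Y)$ is $f_\eta((\Id-Y)x)$. The eigenvalues of the exponent depend on $\eta$ only. On $\mathfrak p$, the eigenvalues of $M\mapsto ME_0-E_0M$ have nonpositive real parts. Hence for $\eta$ near $0$ and $r\ge1$,
\begin{equation}\label{eq:slice}
\|r^{-E_\eta}Mr^{E_\eta}\|\le Cr^{1/4}\|M\|\quad(M\in\mathfrak p),\qquad
\|r^{-E_\eta}\partial_\eta r^{E_\eta}\|\le Cr^{1/4}.
\end{equation}
The second bound follows from the first and $r^{-E}\partial r^E=\int_1^rs^{-E}(\partial E)s^E\,ds/s$.

We also record a rigidity property.
\begin{enumerate}
\item[(R)] If $Y\in\nn$ and $\Id-Y$, or the flow $e^{sY}$, preserves a level set of $k_0$, then $Y=0$.
\end{enumerate}
Indeed, the orbits are polynomial and bounded, hence constant, and a level set spans $\R^d$.

\subsection{Behavior of the density and its derivatives}
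Put
\[
F_r(y;\eta)=r^{1+\tr E_\eta}f_\eta(r^{E_\eta}y)\quad(1\le r<\infty),\qquad F_\infty(y;\eta)=k_\eta(y).
\]
The next lemma is proved in Appendix \ref{app:density}.

\begin{lemma}\label{lem:density}
The function $\psi_\theta(t)$ is smooth on $\Theta\times(\R^d\setminus\{0\})$. For $\eta$ near $0$, $\psi_\eta$ and $\partial_\eta\psi_\eta$ are bounded by a polynomial in $|t|$. The density $f_\eta(x)$ is positive and $C^1$ in $(x,\eta)$, with bounded first derivatives. The functions $F_r$, $\nabla_yF_r$ and $\partial_\eta F_r$ are jointly continuous in $(r,y,\eta)$ for $r\in[1,\infty]$, $y\ne0$.
\end{lemma}

\begin{proposition}\label{prop:scores}
Uniformly for $\eta$ near $0$ and $x\in\R^d$, with $r=\la x\ra_\eta$,
\[
c\le r^{1+\tr E_\eta}f_\eta(x)\le C,\qquad
|r^{E_\eta^\top}\nabla\log f_\eta(x)|\le C,\qquad
|\partial_\eta\log f_\eta(x)|\le Cr^{1/4}.
\]
\end{proposition}

\begin{proof}
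For $r=1$ this follows by compactness. Otherwise $y=r^{-E_\eta}x$ satisfies $\tau_\eta(y)=1$. Differentiate
\begin{equation}\label{eq:logf}
\log f_\eta(x)=-(1+\tr E_\eta)\log r+\log F_r(r^{-E_\eta}x;\eta)
\end{equation}
with $r$ held fixed. Then use Lemma \ref{lem:density}, \eqref{eq:slice} and $\partial_\eta(r^{-E_\eta})x=-(r^{-E_\eta}\partial_\eta r^{E_\eta})y$.
\end{proof}

Since $\theta_0$ was arbitrary, $f_\theta(x)$ is jointly continuous and is comparable to $\la x\ra_\theta^{-1-\tr E_\theta}$, uniformly on compact subsets of $\Theta$. In particular $P_\theta(\tau_\theta>r)\le C/r$, and $P_\theta$ has a locally bounded moment of some positive order.

\subsection{Behavior of scores and truncated Fisher information}
From now on $\theta_*=\vartheta(\eta_*)$ is an adapted point near $\theta_0$, which plays the role of the true parameter. The symbols $E,k,f,\tau,\la\cdot\ra$ and $\E$ refer to $\theta_*$. The number $T$ is large. Constants are uniform in $(T,\theta_*)$, and $o(1)$ refers to $T\to\infty$ and $\theta_*\to\theta_0$ in any manner.

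The map $R_rY=r^{-E}Yr^E$ preserves $\nn_-$, $\nn_c$ and $\nn_+$. There is $\gamma\in(0,1/4)$ such that
\begin{equation}\label{eq:R}
\|R_rY_-\|\le Cr^{1/2-\gamma}\|Y_-\|\quad(r\ge1),\qquad
\|R_rY_+\|\le Cr^{1/2+\gamma}\|Y_+\|\quad(r\le1).
\end{equation}
Collect all coordinates except $Y_+$ in $\zeta=(\eta-\eta_*,Y_-,Y_c)\in\R^q$. The score $\ell$ for $\zeta$ at $\theta_*$ is given by
\[
\zeta^\top\ell(x)=(\eta-\eta_*)^\top\partial_\eta\log f(x)-\la\nabla\log f(x),(Y_-+Y_c)x\ra .
\]
Define the truncated information and the normalized score by
\[
I_T=\E[\ell(X)\ell(X)^\top;\tau(X)\le T],\qquad Z_T(x)=(TI_T)^{-1/2}\ell(x)1_{\{\tau(x)\le T\}}.
\]
For $1\le r\le T$ put
\[
e_T(r)=\sup\big\{|\eta-\eta_*|r^{1/4}+\|R_r(Y_-+Y_c)\|:\ T\zeta^\top I_T\zeta\le1\big\}.
\]

\begin{lemma}\label{lem:info}
For large $T$ and $\theta_*$ near $\theta_0$,
\begin{equation}\label{eq:lower}
\zeta^\top I_T\zeta\ge c|\zeta|^2+c\int_1^T\|R_rY_c\|^2r^{-2}dr .
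\end{equation}
Moreover $|Z_T(x)|\le Ce_T(\la x\ra)$ on $\{\tau\le T\}$, $I_{2T}\le2I_T$, and
\begin{equation}\label{eq:e}
T\,\E[e_T(\la X\ra)^2;\tau(X)\le T]\le C,\qquad\sup_{1\le r\le T}e_T(r)=o(1).
\end{equation}
\end{lemma}

\begin{proof}
We first show that the components of $\ell$ are linearly independent at $\theta_0$. Suppose $\zeta^\top\ell\equiv0$, and let $v$ be the corresponding tangent vector. By Lemma \ref{lem:density}, $f_\theta$ and $\psi_\theta$ are differentiable along $v$ as tempered distributions. For $\psi_\theta$ this is seen by moving the linear change of variables to the test function. Since $\partial_vf_\theta=0$, we have $\partial_v\psi_\theta(t)=0$ for $t\ne0$. So the inverse Fourier transform of $\partial_v\psi_\theta$ is a polynomial. By \eqref{eq:lk} it is the derivative of the distribution
\[
\phi\mapsto\la b_\theta,\nabla\phi(0)\ra+\int\big(\phi(x)-\phi(0)-\la\chi(x),\nabla\phi(0)\ra\big)k_\theta(x)\,dx,
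\]
and so it equals $\partial_vk_\theta$ off the origin. Differentiating the scaling relation of (A1), as in \eqref{eq:logf}, gives $|\partial_v\log k_\theta|\le C\tau_0$ on $\{\tau_0\ge1\}$. Hence $\partial_vk_\theta\to0$ at infinity and the polynomial vanishes. Taking for $\phi$ the components of $\chi$ gives $\partial_vb_\theta=0$. Thus $v=0$ by (A2). The components of $\ell$ are therefore independent on some ball, and by continuity in $\theta_*$ we get $\zeta^\top I_T\zeta\ge c|\zeta|^2$.

Let $\ell_c(x)=\la\nabla\log f(x),Y_cx\ra$. By Proposition \ref{prop:scores} and \eqref{eq:R}, the rest of $\zeta^\top\ell$ is at most $C|\zeta|\la x\ra^{1/2-\gamma}$, whose second moment is at most $C|\zeta|^2$. Hence $\E[\ell_c^2;\tau\le T]\le C\zeta^\top I_T\zeta$. On the other hand,
\[
\E[\ell_c^2;r<\tau\le2r]=\frac1r\int_{1<\tau(y)\le2}\la\nabla\log F_r(y;\eta_*),(R_rY_c)y\ra^2F_r(y;\eta_*)\,dy .
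\]
At $r=\infty$ and $\theta_*=\theta_0$, the integral is a positive definite quadratic form in its matrix argument, by (R). By Lemma \ref{lem:density} the right side is thus at least $cr^{-1}\|R_rY_c\|^2$ for $r\ge r_0$. Integrate against $dr/r$ over $[r_0,T/2]$. The two remaining pieces of $[1,T]$ are controlled by neighboring pieces, since $R_s$ is bounded for $s$ in compact subsets of $(0,\infty)$. This proves \eqref{eq:lower}.

On $(1,\infty)$ the density of $\tau(X)$ is at most $Cr^{-2}$. So the first bound in \eqref{eq:e} follows from \eqref{eq:R} and \eqref{eq:lower}, by summing over a basis that is orthonormal for $TI_T$.

For the second bound, the contribution of $(\eta,Y_-)$ is $O(T^{-\gamma})$. On $\nn_c$ write $R_r=r^{1/2}r^\Gamma$. As $\theta_*\to\theta_0$, $\Gamma$ tends to an operator $\Gamma_0$ with purely imaginary spectrum. Therefore $\int_0^L\|e^{\pm s\Gamma_0}Y\|^2ds$ increases to $\infty$ for each $Y\ne0$, and uniformly on the unit sphere by Dini's theorem. If $\log T\ge2L$, each point of $[0,\log T]$ is an endpoint of a subinterval of length $L$. Fixing $L$ and using continuity in $\Gamma$, and then letting $L\to\infty$, we obtain
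\[
\sup_{1\le r\le T}\|r^\Gamma Y_c\|^2\le o(1)\int_1^T\|r^\Gamma Y_c\|^2\frac{dr}r\le o(1)\,\zeta^\top I_T\zeta .
\]
This gives \eqref{eq:e}. The bound on $Z_T$ follows from Proposition \ref{prop:scores}. Finally, $Z_{2T}$ is uniformly $o(1)$ and $P_{\theta_*}(\tau>T)\le C/T$, so that $I_{2T}-I_T\le o(1)I_{2T}$.
\end{proof}

\section{Consistency and asymptotic distribution of MLE}\label{sec:main}
Let $\cK\subset\Theta$ be compact, and let $\Theta_\cK$ be the set of all $g\theta$ with $\theta\in\cK$ and $g$ invertible affine. Thus only the shape is restricted. In Example \ref{ex} one may take all $\theta$ with tail indices in $[\delta,2-\delta]$ and $\beta^\top\Sigma\beta\le1-\delta$. Put
\[
L_n(\theta)=\frac1n\sum_{i=1}^n\log f_\theta(X_i),\qquad L(\theta)=\int\log f_\theta\,dP_{\theta_0}.
\]
An MLE $\hat\theta_n$ is any measurable maximizer of $L_n$ over $\Theta_\cK$, defined arbitrarily when there is none. Affine maps of the data carry MLEs to MLEs.

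\begin{theorem}\label{thm:cons}
Assume {\rm(A1)--(A3)} and $\theta_0\in\Theta_\cK$. For each $n$ let $X_1,\dots,X_n$ be iid with law $Q_n$, where $Q_n\to P_{\theta_0}$ weakly and $\sup_n\int|x|^\delta dQ_n<\infty$ for some $\delta>0$. Then a maximizer exists with probability tending to one, and $\hat\theta_n\to\theta_0$ in probability.
\end{theorem}

We now describe the limit distribution. Let $\Pi$ be a Poisson point process on $\R^d\setminus\{0\}$ with intensity $\nu_0=k_0\,dy$. For $H\in\nn_+$ put
\begin{gather*}
\lambda_H(y)=\log\frac{k_0((\Id-H)y)}{k_0(y)},\qquad D(H)=\int(e^{\lambda_H}-1-\lambda_H)\,d\nu_0,\\
\Lambda(H)=\int\lambda_H\,d(\Pi-\nu_0)-D(H).
\end{gather*}
If $\nn_+=\{0\}$, all of these vanish. The local coordinates of $\theta$ at scale $T$ are
\[
h_T(\theta)=(u,H)=\big((TI_T)^{1/2}\zeta,\ T^{-E}Y_+T^E\big)\in\R^q\times\nn_+ .
\]
Let $\theta_{T,h}$ be the point with local coordinates $h$, and $\xi_{T,h}=\log(f_{\theta_{T,h}}/f)$. Set
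\[
\Lambda_n(h)=\sum_{i=1}^n\xi_{n,h}(X_i),\qquad\Delta_n=\sum_{i=1}^n\big(Z_n(X_i)-\E Z_n\big).
\]

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A3)} and let $\theta_0$ be an interior point of $\Theta_\cK$. Let $\theta_n\to\theta_0$ be adapted. For each $n$ let $X_1,\dots,X_n$ be iid with law $P_{\theta_n}$, and take $\theta_*=\theta_n$ in the definitions above.
\begin{enumerate}
\item[(i)] The process $\Lambda$ is well defined and has a continuous version, which almost surely has a unique maximizer $\hat H$.
\item[(ii)] Uniformly on bounded sets,
\[
\Lambda_n(u,H)=u^\top\Delta_n-\tfrac12|u|^2+\Lambda_n(0,H)+o_P(1).
\]
Moreover $(\Delta_n,\Lambda_n(0,\cdot))\dto(\Delta,\Lambda)$ in the topology of locally uniform convergence, where $\Delta$ is standard normal in $\R^q$ and independent of $\Pi$.
\item[(iii)] The local coordinates $(\hat u_n,\hat H_n)=h_n(\hat\theta_n)$ of the MLE satisfy
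\[
\hat u_n=\Delta_n+o_P(1),\qquad(\hat u_n,\hat H_n)\dto(\Delta,\hat H).
\]
\end{enumerate}
\end{theorem}

The requirement that $\theta_n$ be adapted is only a choice of basis. For an arbitrary sequence $\theta_n\to\theta_0$, apply the theorem to the data $A_{\theta_n}^{-1}X_i$, with $A_\theta$ from Lemma \ref{lem:chart}.

We prove consistency first. The argument is related to the existence criterion of Kent and Tyler \cite{kent:tyler} for estimators of location and scatter.

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Let $\mathbb Q_n$ be the empirical measure. Ellipsoids form a Vapnik--Chervonenkis class, and weak convergence to an absolutely continuous law is uniform over convex sets \cite{rao}. Hence $\mathbb Q_n-P_{\theta_0}\to0$ in probability, uniformly over ellipsoids. Put $\varepsilon=1/(2+2\max_\cK\tr E_\theta)$. Since $f_{\theta_0}$ is bounded, there are $c>0$ and a ball $B_0$ such that, with probability tending to one, every ellipsoid of $\mathbb Q_n$-mass at least $\varepsilon$ meets $B_0$ in a set of volume at least $c$. All semi-axes of such an ellipsoid are then bounded below. We work on this event.

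Let $\theta\in\cK$, $g(x)=Ax+\mu$ and $y=A^{-1}(x-\mu)$. Let $\rho$ be the least $r\ge1$ with $\mathbb Q_n(\tau_\theta(y)\le r)\ge\varepsilon$. The ellipsoid $\{x:|\rho^{-E_\theta}y|\le C\}$ has mass at least $\varepsilon$, so $|\det A|\rho^{\tr E_\theta}\ge c$. Also $\mathbb Q_n(\la y\ra_\theta\ge\rho)\ge1-\varepsilon$. By the density bound,
\[
L_n(g\theta)\le C-\log|\det A|-(1+\tr E_\theta)(1-\varepsilon)\log\rho\le C-\tfrac12\log\rho .
\]
Thus $L_n(g\theta)\ge L(\theta_0)-1$ forces $\rho$ and $|\det A|$ to be bounded. The semi-axes of the ellipsoid are bounded below, so $A^{-1}$ is bounded, and then so is $A$. The ellipsoid has center $\mu$ and meets $B_0$, so $\mu$ is bounded. Hence $L_n<L(\theta_0)-1$ outside a fixed compact subset of $\Theta_\cK$.

On compact subsets of $\Theta$, $\log f_\theta(x)$ is jointly continuous and bounded by $C\log(2+|x|)$, which is uniformly integrable under $(Q_n)$. So $L_n\to L$ in probability, uniformly on compact sets. By (A2), $\theta_0$ is the unique maximizer of the continuous function $L$. Consequently, for each neighborhood $\cU$ of $\theta_0$ there is $c>0$ such that
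\begin{equation}\label{eq:sep}
P\Big(\sup_{\Theta_\cK\setminus\cU}L_n\le L(\theta_0)-c\Big)\to1 .
\end{equation}
Both assertions follow.
\end{proof}

For the limit distribution we need two lemmas on a single observation. Constants may now depend on a bound $M$ for $|h|$.

\begin{lemma}\label{lem:env}
Let $|h|\le M$ and $r=\la x\ra$. If $r\le T$, then
\[
|\partial_u\xi_{T,h}(x)|\le Ce_T(r),\qquad|\partial_H\xi_{T,h}(x)|\le C(r/T)^{1/2+\gamma}.
\]
If $r>T$, then $|\partial_h\xi_{T,h}(x)|\le C(r/T)^K$ and $|\xi_{T,h}(x)|\le C(1+\log(r/T))$. Consequently there are $\kappa\in(0,1)$ and functions $\bar e_T$ such that
\begin{equation}\label{eq:holder}
|\xi_{T,h}-\xi_{T,h'}|\le|h-h'|^\kappa\,\bar e_T\quad(|h|,|h'|\le M),\qquad T\,\E\bar e_T^{\,2}\le C .
\end{equation}
\end{lemma}

\begin{proof}
Let $(\eta,Y)$ be the coordinates of $\theta_{T,h}$. By \eqref{eq:lower}, $|\eta-\eta_*|\le CT^{-1/2}$. The matrix $W_s=s^{-E}s^{E_\eta}$ solves $s\,dW_s/ds=s^{-E}(E_\eta-E)s^EW_s$. By \eqref{eq:slice} and Gronwall's inequality, $W_s=\Id+O(T^{-1/4})$ for $1\le s\le T$. Put
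\begin{equation}\label{eq:B}
B_s=W_s^{-1}(\Id-R_sY),\qquad\text{so that}\qquad s^{-E_\eta}(\Id-Y)x=B_s\,s^{-E}x .
\end{equation}
By \eqref{eq:R} and \eqref{eq:e}, $R_sY$ is bounded for $1\le s\le T$. It is nilpotent, so both $B_s$ and $B_s^{-1}$ are bounded.

Take $s=\min\{r,T\}$, $y=s^{-E}x$, $x'=(\Id-Y)x$ and $r'=\la x'\ra_\eta$. If $r\le T$, then $|y|\le C$ and \eqref{eq:B} gives $cr\le r'\le Cr$. If $r>T$, then \eqref{eq:tau} gives $c\le|y|\le C(r/T)^K$ and $c\le r'/T\le C(r/T)^K$. The derivative of $\log f_\eta(x')$ in a direction $(\dot\eta,\dot Y)$ equals
\[
\dot\eta^\top\partial_\eta\log f_\eta(x')-\big\la(r')^{E_\eta^\top}\nabla\log f_\eta(x'),\ (s/r')^{E_\eta}W_s^{-1}(R_s\dot Y)y\big\ra .
\]
Since $s/r'\le C$, Proposition \ref{prop:scores} bounds this by $C|\dot\eta|(r')^{1/4}+C\|R_s\dot Y\|\,|y|$. The bounds on derivatives follow. For $r>T$ the same proposition gives
\[
|\xi_{T,h}(x)|\le C+C|\eta-\eta_*|\log T+C|\log(r'/T)|+C\log(r/T),
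\]
which is the bound on $\xi_{T,h}$.

For \eqref{eq:holder} take $\bar e_T=Ce_T(r)+C(r/T)^{1/2+\gamma}$ when $r\le T$, and $\bar e_T=C(r/T)^{1/4}$ when $r>T$. In the second case we interpolate between the two bounds, with $K\kappa\le1/8$. The moment bound follows from \eqref{eq:e} and the bound $Cr^{-2}$ for the density of $\tau(X)$.
\end{proof}

\begin{lemma}\label{lem:limit}
We have $\lambda_H\in L^2(\nu_0)$ and $D(H)<\infty$. Locally uniformly in $h=(u,H)$,
\begin{equation}\label{eq:mean}
T\,\E\xi_{T,h}\to-\tfrac12|u|^2-D(H),
\end{equation}
and $D$ is continuous and positive for $H\neq0$. Further, consider a finite linear combination $\Xi=v^\top Z_T+\sum_lc_l\xi_{T,h_l}$, and put $\bar u=v+\sum_lc_lu_l$ and $\bar\lambda=\sum_lc_l\lambda_{H_l}$. If $G$ is smooth and $|G(z)|\le Cz^2$, then
\begin{equation}\label{eq:G}
T\,\E G(\Xi)\to\tfrac12G''(0)|\bar u|^2+\int G(\bar\lambda)\,d\nu_0 .
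\end{equation}
\end{lemma}

\begin{proof}
We allow the local parameters to vary along convergent sequences. This gives local uniformity and the continuity of $D$. Fix $\delta\in(0,1)$.

\emph{The region $\tau\le\delta T$.} We claim that
\begin{equation}\label{eq:bulk}
T\,\E[(\xi_{T,h}-u^\top Z_T)^2;\tau\le\delta T]\le C\delta^{2\gamma}+o(1).
\end{equation}
By Lemma \ref{lem:env}, replacing $H$ by $0$ costs at most $C\delta^{2\gamma}+o(1)$. Let $H=0$. We compare the derivative of $\xi$ along the segment from $0$ to $h$ with its value $u^\top Z_T$ at $0$. After multiplication by $\sqrt T$, the difference of the $\eta$-derivatives is at most $C\la x\ra^{1/4}$, and it tends to $0$ uniformly on compact sets. So it tends to $0$ in mean square. For the $Y$-derivatives, \eqref{eq:logf} and \eqref{eq:B} give, with $r=\la x\ra$,
\[
r^{E^\top}\nabla\log f_\eta((\Id-Y)x)=(W_r^{-1})^\top\nabla\log F_r(B_r\,r^{-E}x;\eta).
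\]
Here $W_r$ and $B_r$ tend to $\Id$ uniformly in $r\le T$, by \eqref{eq:e}. By the joint continuity in Lemma \ref{lem:density}, the difference of the $Y$-derivatives is $o(1)e_T(r)$. Now \eqref{eq:e} gives \eqref{eq:bulk}.

We have $T\,\E(\bar u^\top Z_T)^2=|\bar u|^2$. The set $\{\tau>\delta T\}$ contributes $o(1)$ to this, since $Z_T$ is uniformly $o(1)$. On $\{\tau\le\delta T\}$ we also have $|\Xi|\le C\delta^{1/2}+o(1)$. Taylor's formula yields
\begin{equation}\label{eq:bulkG}
T\,\E[G(\Xi);\tau\le\delta T]=\tfrac12G''(0)|\bar u|^2+O(\delta^\gamma)+o(1).
\end{equation}

\emph{The region $\tau>\delta T$.} The substitution $x=T^Ey$ turns $Tf(x)dx$ into $F_T(y;\eta_*)dy$, and $F_T(y;\eta_*)\le Ck(y)$. Since $B_T\to\Id-H$, Lemma \ref{lem:density} shows that
\[
\xi_{T,h}(T^Ey)=(\tr E-\tr E_\eta)\log T+\log\frac{F_T(B_Ty;\eta)}{F_T(y;\eta_*)}\to\lambda_H(y),
\]
locally uniformly in $y\neq0$. By \eqref{eq:holder} and Fatou's lemma, $\lambda_H\in L^2(\nu_0)$. The logarithmic bound of Lemma \ref{lem:env} makes the contribution of large $y$ uniformly small. Hence
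\[
T\,\E[G(\Xi);\tau>\delta T]\to\int_{\tau_0>\delta}G(\bar\lambda)\,d\nu_0 .
\]
Letting $\delta\to0$ proves \eqref{eq:G}.

For \eqref{eq:mean}, all densities are positive, so $-\E\xi_{T,h}=\E G(\xi_{T,h})$ with $G(z)=e^z-1-z$. Formula \eqref{eq:bulkG} still holds for this $G$. It remains to control $e^\xi$ for large $y$. By \eqref{eq:B} and \eqref{eq:tau},
\[
T\,\E[e^{\xi_{T,h}};|T^{-E}X|>R]=T\,P_{\theta_{T,h}}(|T^{-E}X|>R)\le CR^{-1/K}.
\]
This proves \eqref{eq:mean} and $D(H)<\infty$. If $D(H)=0$, then $\Id-H$ preserves $k_0$, and $H=0$ by (R).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: convergence of the likelihood.} Apply \eqref{eq:G} with $G(z)=z^2$ to $\xi_{T,(u,0)}-u^\top Z_T$. Together with \eqref{eq:mean} this gives
\begin{equation}\label{eq:center}
\E Z_T=o(T^{-1/2}).
\end{equation}
So $\E\Xi=o(n^{-1/2})$ when $T=n$. With $G(z)=e^{iz}-1-iz$ we get
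\[
\big(\E e^{i(\Xi-\E\Xi)}\big)^n\to\exp\Big\{-\tfrac12|\bar u|^2+\int(e^{i\bar\lambda}-1-i\bar\lambda)\,d\nu_0\Big\}.
\]
In view of \eqref{eq:mean}, the finite dimensional distributions of $(\Delta_n,\Lambda_n)$ converge to those of $(\Delta,\ u^\top\Delta-|u|^2/2+\Lambda(H))$.

We use the following maximal inequality \cite[Corollary 19.35]{vdv}. For a class with envelope $F$, the expected supremum of the empirical process is at most $C\int_0^{\|F\|_2}\sqrt{1+\log N_{[\,]}(\epsilon)}\,d\epsilon$, where $N_{[\,]}$ is the $L^2$ bracketing number. By \eqref{eq:holder}, the class $\{\xi_{T,h}:|h|\le M\}$ and the class of its differences have $N_{[\,]}(\epsilon\|\bar e_T\|_2)\le C\epsilon^{-2p/\kappa}$ for $\epsilon\le1$. Writing $S_{n,T}(h)=\sum_{i\le n}(\xi_{T,h}(X_i)-\E\xi_{T,h})$, we obtain
\begin{equation}\label{eq:max}
\E\sup_{|h|\le M}|S_{n,T}(h)|\le C\sqrt{n/T},\qquad
\E\sup_{\substack{|h|,|h'|\le M\\|h-h'|\le\delta}}|S_{n,n}(h)-S_{n,n}(h')|\le C\delta^{\kappa/2}.
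\end{equation}
Thus $\Lambda_n$ is asymptotically equicontinuous. This proves (ii) and the existence of a continuous version of $\Lambda$.

\emph{Step 2: localization.} Since $I_{2T}\le2I_T$ and $R_2$ is bounded, there is $C_1>1$ with $|h_{2T}(\theta)|\le C_1|h_T(\theta)|$. By Lemma \ref{lem:limit} there are $T_0$ and $c>0$ such that, for $\theta_*$ near $\theta_0$,
\[
\E\xi_{T,h}\le-c/T\qquad(T\ge T_0,\ 1\le|h|\le C_1).
\]
We take $T_0$ large enough for the preceding estimates to hold with $M=C_1$. Choose a neighborhood $\cU$ of $\theta_0$ such that, for large $n$, $|h_T(\theta)|<1$ whenever $\theta\in\cU$ and $T\in[T_0,2T_0]$.

Suppose $\theta\in\cU$ and $|h_n(\theta)|>C_1^{j_0}$. Halve the scale, starting from $T=n$, until the next halving would make $|h_T(\theta)|<1$. We arrive at $T=n2^{-j}\ge T_0$ with $j\ge j_0$ and $1\le|h_T(\theta)|\le C_1$. On this shell,
\[
n\{L_n(\theta)-L_n(\theta_n)\}\le\sup_{|h|\le C_1}|S_{n,T}(h)|-c2^j .
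\]
By \eqref{eq:max} and Markov's inequality, for large $j_0$,
\begin{equation}\label{eq:loc}
P\big(\exists\,\theta\in\cU:\ |h_n(\theta)|>C_1^{j_0},\ n\{L_n(\theta)-L_n(\theta_n)\}\ge-1\big)
\le C\sum_{j\ge j_0}2^{-j/2}.
\end{equation}
Theorem \ref{thm:cons} applies with $Q_n=P_{\theta_n}$, so $h_n(\hat\theta_n)=O_P(1)$. Passing to the limit in \eqref{eq:loc} also shows that, almost surely, $\Lambda\le-1$ outside a compact set. Since $\Lambda(0)=0$, the maximum is attained. Uniqueness is proved in Appendix \ref{app:unique}, which completes (i).

\emph{Step 3: the estimator.} Every bounded set of local parameters lies in $\Theta_\cK$ for large $n$. Comparing $\Lambda_n$ at $(\hat u_n,\hat H_n)$ and at $(\Delta_n,\hat H_n)$, we get $|\hat u_n-\Delta_n|^2\le o_P(1)$ from (ii). It follows that $\Lambda_n(0,\hat H_n)\ge\Lambda_n(0,H)-o_P(1)$ for each $H$. In any subsequential limit of the tight sequence $(\Delta_n,\Lambda_n(0,\cdot),\hat H_n)$, the third component therefore maximizes the second. By (i) it equals $\hat H$.
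\end{proof}

\section{Fisher information, likelihood ratio statistics and block sums}\label{sec:cons}
We first specialize to a fixed true parameter. Let $w=a_1-a_m$, and let $J$ be the Fisher information for $(\eta,Y_-)$ at $\theta_0$, with $Y_c$ and $Y_+$ known. It is finite by Proposition \ref{prop:scores} and \eqref{eq:R}, and nonsingular by Lemma \ref{lem:info}.

\begin{corollary}\label{cor:fixed}
Under the assumptions of Theorem \ref{thm:main}, let $\theta_n=\theta_0$.
\begin{enumerate}
\item[(i)] We have $\sqrt n(\hat\eta_n,\hat Y_{-,n})\dto N(0,J^{-1})$ and $\sqrt n(\hat Y_{c,n},\hat Y_{+,n})\to0$ in probability. Hence $\sqrt n(\hat\theta_n-\theta_0)$ has a nondegenerate normal limit if and only if $w<1/2$. This holds in particular when all tail indices are at least $1$.
\item[(ii)] The estimator of $\zeta$ is asymptotically efficient in the submodel in which $Y_+$ is known. If $w\le1/2$, this submodel is the whole model.
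\item[(iii)] If $w>1/2$, then $P(\|\hat H\|\ge z)\ge\frac14\exp(-Cz^{1/w})$ for $z\ge1$. In particular $\hat H$ is not normal.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) We have $v^\top I_n^{-1}v=\max_\zeta(2v^\top\zeta-\zeta^\top I_n\zeta)$. The forms $\zeta^\top I_n\zeta$ increase with $n$ and are at least $c|\zeta|^2$. Their limit is the form $J$ if $Y_c=0$, and is infinite otherwise, by \eqref{eq:lower}. The maximizers are therefore bounded, and their limit points have $Y_c=0$. It follows that $I_n^{-1}\to\operatorname{diag}(J^{-1},0)$. Now use $\sqrt n\,\hat\zeta_n=I_n^{-1/2}\hat u_n$, and $\sqrt n\,\hat Y_{+,n}=O_P(n^{-\gamma})$ from \eqref{eq:R}. If all tail indices are at least $1$, then all $a_j$ lie in $(1/2,1]$.

(ii) By Theorem \ref{thm:main}, the submodel is locally asymptotically normal with central sequence $\Delta_n$, and $\hat u_n=\Delta_n+o_P(1)$. This is efficiency in the sense of H\'ajek and Le Cam \cite[Chapter 8]{vdv}.

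(iii) Let $H$ belong to the block $V_1\to V_m$, with $\|H\|=2z$, and let $Q=P_{\theta_{n,(0,H)}}$. A sample from $Q$ is the image of a sample from $P_{\theta_0}$ under $(\Id-R_{1/n}H)^{-1}$. Since $YH=0$ for all $Y\in\nn$, equivariance shows that $\hat H_n\dto\hat H+H$ under $Q^n$. The Bretagnolle--Huber inequality \cite[Section 2.4]{tsybakov} states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $A$. Apply it to $P_{\theta_0}^n$, $Q^n$ and $A=\{\|\hat H_n\|\ge z\}$. By \eqref{eq:mean} the divergence tends to $D(H)$, and we obtain
\[
2P(\|\hat H\|\ge z)\ge P(\|\hat H\|\ge z)+P(\|\hat H+H\|\le z)\ge\tfrac12e^{-D(H)}.
\]
Fix $H_1$ of norm $2$ in this block and take $H=R_rH_1$ with $r\ge1$. Scaling gives $D(H)=rD(H_1)$. On this block $r^{-w}R_r$ is generated by an operator with purely imaginary spectrum, so $\|H\|\ge cr^w$ by the Jordan decomposition. Hence $D(H)\le Cz^{1/w}$. As $1/w<2$, the tail of $\hat H$ is heavier than that of any normal law.
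\end{proof}

When $w<1/2$, \eqref{eq:center} shows that the score has mean zero, and Theorem \ref{thm:main} becomes the usual expansion of the MLE in terms of the score. For $d=1$ we recover \cite[Theorem 3.1]{matsui}, now with location and scale unrestricted.

The next result is where uniformity matters. For $S\subset\Theta$ put
\[
\mathrm{LR}_n(S)=2n\Big(\sup_{\Theta_\cK}L_n-\sup_{\Theta_\cK\cap S}L_n\Big).
\]

\begin{corollary}\label{cor:wilks}
Assume {\rm(A1)--(A3)} and let $\cK_0$ be a compact subset of the interior of $\Theta_\cK$. Let $\Phi:\Theta\to\R^l$ be continuous and affine invariant, and suppose that near $\cK_0$ it is smooth with derivative of rank $l$. Then
\[
\sup_{\theta\in\Theta_{\cK_0}}\ \sup_{z}\ \big|P_\theta^n\big(\mathrm{LR}_n(\{\Phi=\Phi(\theta)\})\le z\big)-P(\chi_l^2\le z)\big|\to0 .
\]
The same holds for $\mathrm{LR}_n(S)$ if $S\supset\cK_0$ is a closed affine invariant submanifold of codimension $l$.
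\end{corollary}

\begin{proof}
The statistics are affine invariant. By compactness and Lemma \ref{lem:chart}, it suffices to consider adapted $\theta_n\to\theta_0\in\cK_0$. In the chart, $\Phi$ depends on $\eta$ only, and has rank $l$ in $\eta$. Choose the coordinates $\eta$ so that the first $l$ of them are $\Phi-\Phi(\theta_0)$. The constraint then says that $u$ lies in a nonrandom subspace $\mathcal L_n\subset\R^q$ of codimension $l$, and it leaves $H$ free.

Both suprema are at least $L_n(\theta_n)$. By \eqref{eq:sep} and \eqref{eq:loc} they may be restricted to $|u|,\|H\|\le M$, outside an event whose probability is small for large $M$ and $n$. By Theorem \ref{thm:main}(ii) the terms $\sup_H\Lambda_n(0,H)$ cancel. Thus
\[
\mathrm{LR}_n=\operatorname{dist}(\Delta_n,\mathcal L_n)^2+o_P(1)\dto\chi^2_l .
\]
An invariant submanifold is also described in the chart by $l$ independent smooth equations in $\eta$ alone, and the same proof applies.
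\end{proof}

In Example \ref{ex}, a simple eigenvalue of $E$ is such a function $\Phi$. Profile likelihood intervals for the corresponding tail index therefore have the nominal asymptotic level, uniformly on compact sets of shapes where it stays simple. The ordinary stable laws, those with scalar $E$, form a closed invariant submanifold. So for $d\ge2$ the likelihood ratio test of a common tail index has a $\chi^2$ null limit with $d(d+1)/2-1$ degrees of freedom.

Finally we return to sums, from which these laws arise.

\begin{corollary}\label{cor:sums}
Assume {\rm(A1)--(A3)} and $\theta_0\in\Theta_\cK$. Let $U_1,U_2,\dots$ be iid, and suppose that $g_N(U_1+\dots+U_N)\dto P_{\theta_0}$ for some invertible affine maps $g_N$. Let $\hat\theta_n$ be an MLE computed from $n$ sums over disjoint blocks of length $N=N_n$, where $N_n\to\infty$ at any rate. Then $g_N\hat\theta_n\to\theta_0$ in probability. In particular all tail indices are estimated consistently, without knowledge of $g_N$.
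\end{corollary}

\begin{proof}
By equivariance and Theorem \ref{thm:cons}, we only need a bounded moment of positive order for the normalized sums. Bounds of this kind are known \cite{hvw}, and we include a short argument. Let $A_N$ be the linear part of $g_N$, and $S_N$ a sum of $N$ symmetrized variables. Both $A_NS_{2N}$ and $A_{2N}S_{2N}$ have full limit laws. By convergence of types \cite{billingsley}, $\|A_NA_{2N}^{-1}\|\le C$ for large $N$. By tightness there is $z_0$ with $P(|A_NS_{2^jN}|>C^jz_0)\le1/4$ for all $j$ and all large $N$. L\'evy's inequality for the largest of $2^j$ symmetric summands gives
\[
1-\big(1-P(|A_NS_N|>C^jz_0)\big)^{2^j}\le1/2 .
\]
So $P(|A_NS_N|>C^jz_0)\le2^{-j}$. Tightness of the normalized sums removes the symmetrization.
\end{proof}

\section{Discussion and future works}\label{sec:disc}
The results cover every true parameter in the interior of $\Theta_\cK$, for families satisfying (A1)--(A3). The following cases and questions are not covered.
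\begin{enumerate}
\item \emph{Singular or vanishing L\'evy densities.} Laws with independent components, or with a Gaussian component, violate (A1). So do the univariate boundaries $\beta=\pm1$ and $\alpha=2$. The two-sided bound of Proposition \ref{prop:scores} is not available there.
\item \emph{Optimality in the Poisson part.} The normalization of $Y_+$ cannot be improved, because the divergence between samples from $\theta_{n,h}$ and $\theta_0$ is bounded by \eqref{eq:mean}. We do not claim that $\hat H$ has the smallest risk in the limit experiment. A Pitman estimator may do better, as in other irregular problems \cite{ih}.
\item \emph{Confidence regions for all parameters.} By Theorem \ref{thm:main}, the likelihood ratio statistic for a simple hypothesis converges to $|\Delta|^2+2\Lambda(\hat H)$. For $w>1/2$ we have no closed form for the law of the second term.
\item \emph{Block sums.} Corollary \ref{cor:sums} gives consistency only. A limit law would require a second order condition on the summands.
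\end{enumerate}

\appendix
\section{Technical lemmas}

\subsection{Derivatives of the cumulant and proof of Lemma \ref{lem:density}}\label{app:density}
We drop the parameter from the notation.

\emph{Smoothness of $\psi$.} Take $\phi\in C_c^\infty(0,\infty)$ with $\int\phi(r)dr/r=1$, and put $\tilde k=k\,\phi(\tau)$. This function is smooth in $(\theta,y)$, with support locally contained in a fixed compact subset of $\R^d\setminus\{0\}$. By scaling,
\[
\psi(t)=i\la b,t\ra+\int_0^\infty\frac{dr}{r^2}\int\big(e^{i\la t,r^Ey\ra}-1-i\la t,\chi(r^Ey)\ra\big)\tilde k(y)\,dy .
\]
As $r\to0$, the matrix $r^E$ and its $\theta$-derivatives are $O(r^a)$ for some $a>1/2$. So the inner integral and all its derivatives in $(\theta,t)$ are $O(r^{2a})$. For large $r$ the inner integral is the Fourier transform of $\tilde k$ at $r^{E^\top}t$, minus $\int\tilde k$. For $t\neq0$ the first term decays faster than any power of $r$, together with all its derivatives. Hence $\psi$ is smooth for $t\ne0$. Also $\operatorname{Re}\psi<0$ there, since $k>0$.

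\emph{The centering.} A change of variables in \eqref{eq:lk} gives
\begin{equation}\label{eq:scale}
\psi(r^{-E^\top}t)=r^{-1}\psi(t)+i\la c_r,t\ra,
\end{equation}
where
\[
c_r=(r^{-E}-r^{-1})b+\int\big(\chi(r^{-E}x)-r^{-E}\chi(x)\big)k(x)\,dx .
\]
The integrand vanishes near $0$ and near $\infty$, so $c_r$ is smooth in $(r,\theta)$. Applying \eqref{eq:scale} twice gives $c_{rs}=s^{-1}c_r+r^{-E}c_s$. Differentiating at $s=1$ and solving the resulting equation, we find
\[
c_r=\frac1r\int_1^rs^{-E}\dot c\,ds,\qquad\dot c=\frac{dc_r}{dr}\Big|_{r=1}.
\]
This formula is the counterpart of the cancellation at $\alpha=1$ in \cite{matsui}. It has no singularity when $1$ is an eigenvalue of $E$. For $r\ge1$ it gives
\begin{equation}\label{eq:c}
\|r^{-E}\|+\|\partial_\eta r^{-E}\|+|c_r|+|\partial_\eta c_r|\le Cr^{-1/2}.
\end{equation}

\emph{Low frequencies.} For $0<|t|\le1$ choose $\varrho\ge1$ such that $\omega=\varrho^{E^\top}t$ is a unit vector. Then $\psi(t)=\varrho^{-1}\psi(\omega)+i\la c_\varrho,\omega\ra$. With $\varrho$ and $t$ fixed, \eqref{eq:slice} gives
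\[
\partial_\eta\omega=(\varrho^{-E}\partial_\eta\varrho^E)^\top\omega=O(\varrho^{1/4}).
\]
By \eqref{eq:c}, $\psi$ and $\partial_\eta\psi$ are bounded on $0<|t|\le1$.

\emph{High frequencies.} For $|t|\ge1$ choose $\varrho\ge1$ with $|\varrho^{-E^\top}t|=1$. Then $|t|^{1/K}\le\varrho\le C|t|^2$. Differentiate $\psi(t)=\varrho\,\psi(\varrho^{-E^\top}t)-i\varrho\la c_\varrho,t\ra$ with $\varrho$ fixed. By \eqref{eq:c},
\begin{gather*}
\operatorname{Re}\psi\le-c\varrho,\qquad|\nabla_t^j\psi|\le C\varrho^{1-j/2}\quad(j\ge1),\\
|\nabla_t^j\psi|+|\nabla_t^j\partial_\eta\psi|\le C|t|\varrho^{1-j/2}\quad(j\ge0),
\end{gather*}
with constants depending on $j$. Thus $\psi$ and $\partial_\eta\psi$ are polynomially bounded, and $e^\psi$ decays faster than any power. By Fourier inversion, $f$ is $C^1$ in $(x,\eta)$ with bounded derivatives. The law has a compound Poisson factor with jump intensity $\min\{k,1\}$. So $f$ dominates a multiple of the convolution of $\min\{k,1\}$ with a probability measure, and is positive.

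\emph{The limit $r\to\infty$.} Since $(s\varrho)^je^{-cs\varrho}$ is bounded, we have $|\nabla_t^je^{s\psi}|\le C\varrho^{-j/2}$ uniformly in $s\in[0,1]$. Put
\[
\Psi_r=r(e^{\psi/r}-1)=\psi\int_0^1e^{s\psi/r}ds,\qquad\Psi_\infty=\psi .
\]
Leibniz' rule gives, uniformly in $r\in[1,\infty]$,
\begin{equation}\label{eq:symbol}
|\nabla_t^j\Psi_r|+|\nabla_t^j\partial_\eta\Psi_r|\le C|t|^2\varrho^{2-j/2},\qquad|t|\ge1 .
\end{equation}
Let $\tilde F_r$ be the inverse Fourier transform of $\Psi_r$, restricted to $y\ne0$. Then $\tilde F_\infty=k$ by \eqref{eq:lk}, and $F_r(y)=\tilde F_r(y-c_r)$ for $y\neq c_r$ by \eqref{eq:scale}. Let $\chi_0$ be a smooth compactly supported function equal to $1$ on $|t|\le1$. For every $j$,
\[
(2\pi)^d\tilde F_r(y)=\int e^{-i\la t,y\ra}\chi_0\Psi_r\,dt+|y|^{-2j}\int e^{-i\la t,y\ra}\Big(-\sum_l\partial_{t_l}^2\Big)^j\big[(1-\chi_0)\Psi_r\big]\,dt .
\]
For large $j$, \eqref{eq:symbol} and the low frequency bounds dominate both integrands and their first derivatives in $(y,\eta)$. For $t\ne0$ these integrands are continuous in $(r,y,\eta)$, including $r=\infty$. By dominated convergence, $\tilde F_r$ and its first derivatives are jointly continuous. By \eqref{eq:c}, $F_r$ and its first derivatives converge to those of $k$, locally uniformly. Continuity at finite $r$ is already known. \qed

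\subsection{Uniqueness of the maximizer of $\Lambda$}\label{app:unique}
We may assume $\nn_+\ne\{0\}$, so that $d\ge2$. Here $R_r$ refers to $\theta_0$. Fix $\delta>0$ and a closed ball $\mathcal B\subset\nn_+$. Write
\[
\Lambda(H)=\Lambda^\delta(H)+\sum_{x\in\Pi,\ \tau_0(x)>\delta}\lambda_H(x).
\]
The process $\Lambda^\delta$ is continuous and is independent of the finitely many points in the sum. Given their number, these points are iid with a density. Condition on $\Lambda^\delta$ and on all the points but one, called $x$. As a function of $x$, $\max_{\mathcal B}\Lambda$ is locally Lipschitz, so it is differentiable almost everywhere by Rademacher's theorem. At a point of differentiability its gradient equals $\nabla\lambda_H(x)$ for every maximizer $H$. We let $\delta$ and $\mathcal B$ run through sequences. Then, almost surely, any two global maximizers $H,H'$ satisfy
\begin{equation}\label{eq:grad}
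\nabla\lambda_H(x)=\nabla\lambda_{H'}(x)\qquad\text{for all }x\in\Pi .
\end{equation}
For $r=2^{-j}$ the process $r^{-E_0}\Pi$ has intensity $2^j\nu_0$. By the Borel--Cantelli lemma, almost surely every open ball meets it for all large $j$.

Suppose that both properties hold and $H\ne H'$. We have $\lambda_H(r^{E_0}y)=\lambda_{R_rH}(y)$, and $R_rH$ and $R_rH'$ tend to $0$ as $r\to0$. Along a subsequence of $r=2^{-j}$, the matrix $R_r(H'-H)/\|R_r(H'-H)\|$ converges to some $Y\in\nn_+$ of norm one. Then
\[
\frac{\lambda_H(r^{E_0}y)-\lambda_{H'}(r^{E_0}y)}{\|R_r(H'-H)\|}\to\la\nabla\log k_0(y),Yy\ra
\]
in $C^1$ on compact subsets of $\R^d\setminus\{0\}$. By \eqref{eq:grad}, the gradient of the left side vanishes on sets that become dense. So the limit is constant on the connected set $\R^d\setminus\{0\}$. The constant is zero, because $Y$ has a nontrivial kernel. Thus $e^{sY}$ preserves $k_0$, which contradicts (R). \qed

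\subsection{Verification of Example \ref{ex}}\label{app:ex}
The matrix $E$ is similar to $\Sigma^{-1/2}\Omega\Sigma^{-1/2}$, so its eigenvalues are real and exceed $1/2$. With $z=e^{-vE}x$, the derivative of $z^\top\Sigma^{-1}z$ in $v$ is $-2z^\top\Sigma^{-1}\Omega\Sigma^{-1}z<0$. Hence $(r,\omega)$ is unique and smooth in $(\theta,x)$. Also $|\beta^\top\omega|<1$, and (A1) follows. An affine map acts by $\Sigma\mapsto A\Sigma A^\top$, $\Omega\mapsto A\Omega A^\top$, $\beta\mapsto(A^{-1})^\top\beta$ and
\[
b\mapsto Ab+\mu+\int\big(\chi(Ax)-A\chi(x)\big)k_\theta(x)\,dx .
\]
This gives (A3).

The level sets of the even part of $k_\theta$ are the ellipsoids $\{x^\top\Sigma_r^{-1}x=1\}$ with $\Sigma_r=r^E\Sigma r^{E^\top}$. The level of this ellipsoid is $r^{-1}(\det\Sigma_r)^{-1/2}$. So the even part determines the curve $r\mapsto\Sigma_r$, and hence $\Sigma=\Sigma_1$ and $2\Omega=d\Sigma_r/dr|_{r=1}$. The odd part then determines $\beta$. If $\partial_vk_\theta=0$, the ellipsoid at each fixed level has zero derivative along $v$, and so does the value of $r$ attached to it. Thus $\partial_v\Sigma_r=0$ for all $r$, so $\partial_v\Sigma=\partial_v\Omega=0$, and then $\partial_v\beta=0$. This proves (A2).

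For $d=1$ put $\alpha=1/E$. The skewness parameter of \cite{matsui} is $\beta\sqrt\Sigma$. The scale and location there are given by
\[
\sigma^\alpha=2\Sigma^{\alpha/2}\int_0^\infty(1-\cos x)x^{-1-\alpha}dx,\qquad\mu=\sigma\operatorname{Im}\psi_\theta(1/\sigma).
\]
By Lemma \ref{lem:density}, $\mu-b$ is a smooth function of the other three parameters. So the change of coordinates is a diffeomorphism.

\end{document}
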